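# Regularization Between Rank and Border Rank in Deep Tensor Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what the weight norm of a deep Canonical-Polyadic (CP) factorization measures when the depth is large. In deep matrix factorization it measures the rank. For tensors we show that it is in general neither the CP rank nor the border rank. It is a real number between the two, bounded by a function of the border rank alone. We compute it exactly for additive tensors of every order $N\ge3$. These have rank $N$, while their value rises from $3$, through $3\sqrt[3]{2}$, to the finite limit $8.444\ldots$ As a consequence, deep factorizations of least norm accurately predict most entries of an additive tensor at sample sizes where rank minimization rejects that tensor.

## 1. Introduction

A common explanation for the benefit of depth is that it turns a preference for small weights into a preference for low rank. For matrices this has a dynamical form, in which depth separates the singular values during training (Arora et al., 2019). It also has a static form: the least squared weight norm per layer needed to represent a matrix tends to its rank (Dai et al., 2021).

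Razin et al. (2021) carried the dynamical analysis over to CP factorization. Hariz et al. (2022) then introduced a deep CP factorization and argued that depth strengthens its bias towards low CP rank. Their model lets the depth grow while the order of the tensor stays fixed, so the static question can be asked of it: *does the weight norm of a very deep CP factorization measure the CP rank?* One might expect so, since every fixed nonzero block costs one unit in the limit. But the best decomposition can change with the depth, and large blocks can nearly cancel.

We answer this question with the following results:

- the limit exists, lies between border rank and rank, and is bounded in terms of the border rank, whatever the order and dimensions (Theorem 3.2);
- for additive tensors we determine it exactly, together with the growth rates of the optimal blocks, and it stays below $9$ while the rank is unbounded (Theorem 3.3);
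- the lower bound comes from a sharp inequality satisfied by every CP decomposition of the W tensor (Theorem 3.4);
- least-norm deep factorizations complete binary additive tensors from $O(N\log N)$ entries, whereas $N^2/16$ entries still admit a wrong completion of smaller rank (Theorem 3.6).

## 2. Problem Setup and Background

**Notation and terminology.** Tensors are real, of order $N\ge2$ and format $d_1\times\cdots\times d_N$. The Euclidean and Frobenius norms are written $\|\cdot\|$. A *block* is a tensor $v^1\otimes\cdots\otimes v^N$. The rank $\mathrm{rk}(\mathcal A)$ is the least number of blocks that sum to $\mathcal A$. The border rank $\underline{\mathrm{rk}}(\mathcal A)$ is the least $\rho$ such that $\mathcal A$ is a limit of sums of $\rho$ blocks.

A tensor is *additive* if $\mathcal A_{i_1,\ldots,i_N}=g_1(i_1)+\cdots+g_N(i_N)$ with every $g_n$ non-constant. Let $e_0,e_1$ be the standard basis of $\mathbb R^2$. An additive tensor is the image of the W tensor
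$$\mathcal S_N=\sum_{n=1}^N e_0^{\otimes(n-1)}\otimes e_1\otimes e_0^{\otimes(N-n)}$$
under the injective maps $e_0\mapsto\mathbf 1$, $e_1\mapsto g_n$. It has rank $N$ and border rank $2$.

**Least-norm deep CP factorization.** The model of Hariz et al. (2022) is
$$\mathcal W(\theta)=\sum_{r=1}^R\bigotimes_{n=1}^N A_1^{n,r}\cdots A_{k_n}^{n,r}w_r^n,\qquad A_i^{n,r}\in\mathbb R^{d_n\times d_n},\quad w_r^n\in\mathbb R^{d_n}.$$
Each block has $L=N+k_1+\cdots+k_N$ factors, and we call $L$ the depth. Let $\|\theta\|^2$ be the sum of the squares of all weights. For a target $\mathcal A\neq0$, a set $\Omega$ of observed entries and a width $R\ge|\Omega|$, put
$$C_L(\mathcal A,\Omega)=\min\left\{\tfrac1L\|\theta\|^2:\ \mathcal W(\theta)=\mathcal A\text{ on }\Omega\right\}.$$
We write $C_L(\mathcal A)$ when all entries are observed. A minimizer is a *least-norm fit*. Global minimizers of the square loss with weight decay approach the least-norm fits as the decay tends to zero.

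**Lemma 2.1.** *$C_L(\mathcal A,\Omega)$ is the minimum of $\sum_r\|\mathcal T_r\|^{2/L}$ over all finite families of blocks $\mathcal T_r$ whose sum equals $\mathcal A$ on $\Omega$. The blocks of every least-norm fit attain this minimum.*

We write $\sigma_1\ge\sigma_2\ge\cdots\ge\sigma_R$ for the block norms of a fit.

**Related work.** Hariz et al. (2022) study gradient flow when all factors of a block have equal norm. They show that $\|\bigotimes_n w_r^n\|$ evolves at a rate proportional to its power $2-\frac2N+\frac{k_1+\cdots+k_N}{N}$. Least-norm fits satisfy the same balancedness condition, but they are not studied there. For matrices, the following is known.

**Theorem 2.2** (see Dai et al., 2021). *For a matrix $W$ with singular values $s_r$, the minimum of $\frac1L\sum_i\|W_i\|^2$ over factorizations $W=W_L\cdots W_1$ is $\sum_r s_r^{2/L}$. It tends to $\mathrm{rk}(W)$ as $L\to\infty$.*

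The sum in Lemma 2.1 is the $p$-th power of the tensor Schatten-$p$ quasi-norm, with $p=2/L$. Fan et al. (2023) use it as a proxy for CP rank and give factorized forms of it, of which Lemma 2.1 is a routine variant. Jacot (2023) and Ongie and Parhi (2026) bound the corresponding infinite-depth limit for ReLU networks. We know of no earlier determination of the limit for CP factorization.

De Silva and Lim (2008) showed that approximating a tensor with fewer blocks than its rank forces blocks to diverge. Hackbusch (2022) proved that for two blocks the divergence is at least of order $\delta^{-1/2}$ at error $\delta$. Liu (2026) shows that the attainable termwise rates for bilinear maps form a finite union of polyhedra. Our constructions refine the interpolation argument of Bini (1980) and the finite differences that Beylkin and Mohlenkamp (2002) use for additive operators.

Uniformity of degenerations in the dimension, at fixed order, is studied by Bik et al. (2023). Dutta et al. (2024) obtain a structure that is uniform in the order for symmetric tensors of bounded symmetric border rank. Lemma 4.2 below is a statement of this kind without symmetry.

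## 3. Main Results

**Definition 3.1.** The *deep rank* of $\mathcal A$ is $\kappa(\mathcal A)=\lim_{L\to\infty}C_L(\mathcal A)$.

**Theorem 3.2.** *Let $\mathcal A$ have border rank $\rho\ge1$.*

*(i) The limit exists and $\rho\le\kappa(\mathcal A)\le\mathrm{rk}(\mathcal A)$. Moreover, $\kappa(\mathcal A)=\rho$ only if $\mathrm{rk}(\mathcal A)=\rho$.*

*(ii) $\kappa(\mathcal A)\le4\rho^{4\rho}$, whatever the order and dimensions.*

*(iii) If $\kappa(\mathcal A)<\mathrm{rk}(\mathcal A)$, there is $c>0$ such that, for all large $L$, every least-norm fit of the whole tensor has $\sigma_1\ge e^{cL}$.*

Thus a family of tensors has bounded deep rank exactly when it has bounded border rank. The CP rank lacks this property, as additive tensors show. For these tensors we can give the exact value.

Let $N\ge3$ and $j=\max(2,\lfloor N/2\rfloor)$. Define the non-increasing probability vector $q$ by
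$$q_1=q_2=\frac13,\qquad q_i=\frac1{i(i+1)}\quad(3\le i\le j),\qquad q_i=\frac1{(j+1)(N-j)}\quad(j<i\le N).$$

**Theorem 3.3.** *Every additive tensor $\mathcal A$ of order $N\ge3$ satisfies*
$$C_L(\mathcal A)=\kappa_N+O(1/L),\qquad\kappa_N=\prod_{i=1}^Nq_i^{-q_i}.$$
*Along any sequence of least-norm fits of the whole tensor with $L\to\infty$, we have $\sigma_i^{2/L}\to\kappa_Nq_i$ for $i\le N$, and $\sigma_i^{2/L}\to0$ for $i>N$. As $N\to\infty$, $\kappa_N$ increases to*
$$\kappa_\infty=3^{2/3}\prod_{i\ge3}\big(i(i+1)\big)^{\frac1{i(i+1)}}<9.$$

In particular $\kappa_4=3\sqrt[3]2$ is irrational. For $N\ge4$, exactly two blocks grow exponentially with depth and all the others shrink exponentially. Counting the blocks of norm above one, as in the experiments of Hariz et al. (2022), therefore gives $2$ for these exact factorizations of a tensor of rank $N$.

Theorem 3.3 rests on a description of the possible block norms. Put
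$$G(s)=s_N^{1/N}\prod_{i=1}^{N-1}s_i^{\frac1{i(i+1)}}.$$
The exponents sum to one.

**Theorem 3.4.**

*(i) Let $\mathcal S_N=\mathcal T_1+\cdots+\mathcal T_R$ be a sum of $R\ge N$ blocks with $\|\mathcal T_r\|\le s_r$, where $s_1\ge\cdots\ge s_R>0$. Then $G(s)\ge2^{-N}/R$.*

*(ii) If $s_1=s_2\ge\cdots\ge s_N>0$ and $G(s)\ge1$, then $\mathcal S_N$ is a sum of $N$ blocks with $\|\mathcal T_r\|\le Cs_r$, where $C$ depends only on $N$.*

No symmetry of the decomposition is assumed in (i). Letting $s_N\to0$ recovers the classical bound $\mathrm{rk}(\mathcal S_N)\ge N$. The theorem also extends Hackbusch's exponent, for this tensor, to every number of blocks below the rank.

**Corollary 3.5.** *Let $2\le n<N$. The least $M$ such that $\mathcal S_N$ lies within $\delta$ of a sum of $n$ blocks of norm at most $M$ is $\Theta(\delta^{-1/n})$ as $\delta\to0$.*

Our last result shows that the gap between rank and deep rank is useful in tensor completion.

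**Theorem 3.6.** *Let $\Omega$ consist of $m$ independent indices drawn from a distribution $\mu$, and let $R\ge m$.*

*(i) Let $K=\lfloor\kappa(\mathcal A)\rfloor$ and $\epsilon,\delta\in(0,1)$. There are an absolute constant $C$, and constants $c,L_0>0$ depending only on $\mathcal A$, with the following property. If*
$$m\ge\frac C\epsilon\Big(K(d_1+\cdots+d_N)\log N\,\log\frac2\epsilon+\log\frac2\delta\Big),$$
*then with probability at least $1-\delta$, every least-norm fit $\mathcal W$ of every depth $L\ge L_0$ satisfies*
$$\mu\{x:|\mathcal W_x-\mathcal A_x|>Re^{-cL}\}\le\epsilon.$$

*(ii) Let $\mathcal A$ be an additive tensor on $\{0,1\}^N$ with positive entries, let $\mu$ be uniform, and let $m\le N^2/16$. With probability $1-e^{-\Omega(N)}$, some tensor of rank less than $\mathrm{rk}(\mathcal A)$ fits all observations and is negative on half of its entries.*

For additive tensors $K\le8$. On $\{0,1\}^N$, with $\epsilon$ and $\delta$ fixed, part (i) therefore needs $O(N\log N)$ observations. Up to $N^2/16$ observations, the CP rank still prefers a wrong completion to the target.

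## 4. Proof Overview

Parts (i) and (iii) of Theorem 3.2 use basic facts about semialgebraic sets. Part (ii) combines two lemmas.

**Lemma 4.1.** *Let $F$ be a tensor-valued polynomial with $F(0)=\mathcal A$. Suppose that for all small $t>0$, $F(t)$ is a sum of $s$ blocks of norm $O(t^{-h})$, where $h\ge1$ is an integer. Then $\kappa(\mathcal A)\le e^2(h+1)s$.*

**Lemma 4.2.** *If $\mathcal A$ has border rank $\rho\ge2$, such an $F$ exists with $s=\rho^{4\rho-3}$ and $h=\rho(\rho-1)$.*

Together they give $\kappa(\mathcal A)\le e^2\rho^{4\rho-1}\le4\rho^{4\rho}$. If $\rho=1$, then $\mathcal A$ is a block and $\kappa(\mathcal A)=1$.

The degree of $F$ does not appear in Lemma 4.1. We recover $F(0)$ by interpolation at nodes of very different sizes, chosen so that their costs form a convergent series. Appendix A contains these proofs and all others omitted here.

**Sketch of the proof of Theorem 3.4.** As in the substitution method, one mode can be spent to annihilate one block. This magnifies the other blocks, unless the annihilated block has a large enough $e_1$-component in that mode. We join each block to the modes in which its component exceeds a threshold. König's theorem then tells us which blocks to annihilate and which modes to avoid. If $G(s)$ is too small, the surviving blocks cannot add up to $\mathcal S_N$. The converse is a divided-difference identity.

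**Proof of Theorem 3.3.** Here $c,C>0$ denote constants independent of $L$. Put
$$\omega_1=\omega_2=\tfrac13,\qquad\omega_i=\tfrac1{i(i+1)}\quad(3\le i<N),\qquad\omega_N=\tfrac1N.$$

Take any exact decomposition of $\mathcal A$ into $R$ blocks. Applying left inverses mode by mode gives a decomposition of $\mathcal S_N$ with norms at most $C\sigma_r$. Theorem 3.4(i) and continuity give $G(\sigma)\ge c$. Since $\mathcal A$ has positive distance from the set of blocks, $\sigma_2\ge c$. Hence $\sigma_1\le\|\mathcal A\|+R\sigma_2\le C\sigma_2$, and so $\prod_{i\le N}\sigma_i^{\omega_i}\ge c$.

We next compare the tail sums $\sum_{l\ge i}q_l$ and $\sum_{l\ge i}\omega_l$. They agree for $i\le j+1$. For $i>j+1$, which requires $N\ge4$,
$$\sum_{l\ge i}q_l=\frac{N+1-i}{(j+1)(N-j)}\le\frac1i=\sum_{l\ge i}\omega_l,$$
because $j+1$ maximizes $i(N+1-i)$ over the integers. Since $\log\sigma_i$ is non-increasing, summation by parts gives $\prod\sigma_i^{q_i}\ge\prod\sigma_i^{\omega_i}\ge c$. By the weighted AM–GM inequality,
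$$\sum_{i\le N}\sigma_i^{2/L}\ \ge\ \prod_{i\le N}\big(\sigma_i^{2/L}/q_i\big)^{q_i}\ \ge\ c^{2/L}\kappa_N.\tag{1}$$

For the upper bound, take $s_i=(\kappa_Nq_i)^{L/2}$. The vectors $q$ and $\omega$ agree up to index $j$. Beyond it they have equal mass and $q$ is constant. Thus $\sum\omega_i\log q_i=-\log\kappa_N$, and $G(s)=\prod s_i^{\omega_i}=1$. Theorem 3.4(ii) gives $C_L(\mathcal A)\le C^{2/L}\kappa_N$. With (1), this proves the first claim.

Any limit point $a$ of the vectors $(\sigma_i^{2/L})$ of least-norm fits satisfies $\sum_ia_i=\kappa_N$ and $\prod_{i\le N}a_i^{q_i}\ge1$. Equality in AM–GM forces $a_i=\kappa_Nq_i$ for $i\le N$ and $a_i=0$ otherwise.

Contracting one mode of $\mathcal S_N$ with $e_0$ gives $\mathcal S_{N-1}$ and increases no block norm. Hence $\kappa_N$ is non-decreasing. The indices $i>j$ contribute $\log((j+1)(N-j))/(j+1)\to0$ to $\log\kappa_N$, which gives the formula for $\kappa_\infty$. In $\log\kappa_\infty$, the terms with $i\le9$ sum to less than $1.474$. The others sum to at most $\int_{10}^\infty2x^{-2}\log x\,dx+0.01<0.671$. The total is less than $\log9$. ∎

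## 5. Numerical Illustration

At order four the optimal construction can be checked by hand. Put
$$\mathcal D(t)=\frac{(e_0+te_1)^{\otimes4}-(e_0-te_1)^{\otimes4}}{2t},\qquad\text{so that}\qquad\mathcal S_4=\frac{\mathcal D(t)-t^2\mathcal D(1)}{1-t^2}.$$
This exact decomposition has two blocks of size $t^{-1}$ and two of size $t^2$. For $t=x^{-L/2}$ with $x>1$, its cost tends to $2x+2x^{-2}$. The minimum is $3\sqrt[3]2<4$, attained at $x=\sqrt[3]2$.

The table evaluates the formulas of Theorem 3.3.

| Order and CP rank $N$ | 3 | 4 | 5 | 6 | 10 | 20 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Deep rank $\kappa_N$ | 3 | 3.780 | 4.327 | 4.762 | 5.868 | 6.979 | 8.444 |
| $\lim\sigma_1^{2/L}=\lim\sigma_2^{2/L}$ | 1 | 1.260 | 1.442 | 1.587 | 1.956 | 2.326 | 2.815 |
| $\lim\sigma_3^{2/L}$ | 1 | 0.630 | 0.481 | 0.397 | 0.489 | 0.582 | 0.704 |

## 6. Conclusion

At large depth, the weight norm of a deep CP factorization measures a real-valued rank. It is controlled in both directions by the border rank, and it can stay bounded while the CP rank grows without limit.

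Our results concern exact fits of least norm. We do not claim that unregularized gradient descent finds them. Exactness matters too: if a small fixed error is allowed, one approximant serves at all depths and the limit is the border rank. It remains open whether the bound $4\rho^{4\rho}$ can be made polynomial in $\rho$.

## A. Proofs

### A.1. Proof of Lemma 2.1

If the factors of a block $\mathcal T$ have norms $\nu_1,\ldots,\nu_L$, then
$$\|\mathcal T\|^{2/L}\le\prod_l\nu_l^{2/L}\le\frac1L\sum_l\nu_l^2.$$
For $\mathcal T=\sigma\bigotimes_nu^n$ with unit vectors $u^n$, equality holds with $w^n=\sigma^{1/L}u^n$ and $A_i^n=\sigma^{1/L}u^n(u^n)^\top$.

It remains to show that more than $|\Omega|$ nonzero blocks never help. Such blocks satisfy a nontrivial relation $\sum_rc_r\mathcal T_r=0$ on $\Omega$, so the blocks $(1+tc_r)\mathcal T_r$ also fit the data. The conditions $1+tc_r\ge0$ define a segment or a half-line. The cost is concave and nonnegative there, so it is minimized at an endpoint, where a block vanishes. Repeating this leaves at most $|\Omega|\le R$ blocks. ∎

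### A.2. Proof of Theorem 3.2 (i) and (iii)

We use two standard facts (Bochnak et al., 1998, Chapter 2). Projections of semialgebraic sets are semialgebraic, and semialgebraic functions of one variable are polynomially bounded at infinity.

Write $k=\mathrm{rk}(\mathcal A)$. A fixed decomposition into $k$ blocks shows that $\limsup C_L\le k$. Call $a$ a *profile* if it is a limit of vectors $(\sigma_r^{2/L})_{r\le R}$ of least-norm fits, along some sequence of depths tending to infinity.

**Existence.** Take a profile with $\sum a_r=\liminf C_L$, and rationals $\gamma_r$ with $e^{\gamma_r}>a_r$. Consider the set of $x>0$ for which $\mathcal A$ has a decomposition with $\|\mathcal T_r\|\le x^{\gamma_r}$ for all $r$. It is semialgebraic and contains $e^{L/2}$ for infinitely many $L$, so it contains a half-line. Hence $\limsup C_L\le\sum e^{\gamma_r}$. Letting $e^{\gamma_r}\downarrow a_r$ shows that the limit exists.

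**Every profile has $a_\rho\ge1$.** Otherwise $\sigma_\rho\to0$, and $\mathcal A$ is a limit of sums of $\rho-1$ blocks. This gives $\kappa\ge\rho$.

**If a profile has $a_1\le1$, then $\kappa=k$.** Let $\phi(M)$ be the distance from $\mathcal A$ to the compact set of sums of $k-1$ blocks of norm at most $M$. This function is positive and semialgebraic, so $\phi(M)\ge M^{-\beta}$ for some $\beta>0$ and all large $M$. For every $\eta>0$ we eventually have $\sigma_1\le e^{\eta L}$, and therefore
$$R\sigma_k\ge\phi(e^{\eta L})\ge e^{-\beta\eta L}.$$
It follows that $a_k\ge1$, so $\kappa\ge k$.

If $\kappa=\rho$, then $a_1=\cdots=a_\rho=1$, and hence $k=\rho$. If $\kappa<k$, every profile has $a_1>1$, and (iii) follows by compactness. ∎

### A.3. Proof of Lemma 4.1

Let $\deg F<D$, and let the hypothesis hold for $0<t\le t_0$. For $1\le i\le D$, put
$$y_i=e^{-2/(h+i-1)},\qquad t_i=2^{i-D}t_0\,y_i^{L/2}.$$
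Then $t_{i+1}\ge2t_i$. Lagrange interpolation gives $\mathcal A=\sum_i\alpha_iF(t_i)$, where
$$|\alpha_i|=\prod_{l\ne i}\frac{t_l}{|t_l-t_i|}\le2^D\prod_{l<i}\frac{t_l}{t_i}.$$
As $L\to\infty$, the cost of each of the $s$ blocks of $\alpha_iF(t_i)$ has upper limit at most
$$\frac{y_1\cdots y_{i-1}}{y_i^{\,h+i-1}}=e^2\exp\Big(-2\sum_{l=h}^{h+i-2}\frac1l\Big)\le\frac{e^2h^2}{(h+i-1)^2}.$$
Sum over $i$, using $h^2\sum_{l\ge h}l^{-2}\le h+1$, and apply Lemma 2.1. ∎

### A.4. Proof of Lemma 4.2

Every unfolding of $\mathcal A$ has rank at most $\rho$. After projecting each mode, we may assume $d_n\le\rho$. Write
$$\mathcal A=\lim\sum_{r=1}^\rho\lambda_r\bigotimes_{n=1}^Nv_r^n,$$
suppressing the index of the sequence. We pass to subsequences freely, and "bounded" means bounded along the sequence.

First take the $v_r^n$ to be convergent unit vectors. Rotate each mode so that their limits have nonzero first coordinates. After rescaling, every $v_r^n$ converges and has first coordinate $1$.

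The *rows* of mode $n$ are the vectors $z^{n,i}=((v_r^n)_i)_{r\le\rho}\in\mathbb R^\rho$. In particular $z^{n,1}=\mathbf 1$. We multiply vectors of $\mathbb R^\rho$ entrywise and put $\Lambda(f)=\sum_r\lambda_rf_r$. On a product of rows from distinct modes, $\Lambda$ returns an entry of the approximating tensor, and so it is bounded.

**Step 1: choosing exceptional modes.** Any finite family in $\mathbb R^\rho$ has a subfamily of size at most $\rho$ that generates all its members with coefficients in $[-1,1]$. To see this, choose from the family a basis of its span of maximal volume, and use Cramer's rule.

For $l=1,\ldots,\rho-1$, apply this to the rows of the modes outside $E_1\cup\cdots\cup E_{l-1}$. Let $E_l$ be the set of modes of the selected rows. Put $E=\bigcup_lE_l$, so that $|E|\le\rho(\rho-1)$.

Apply it once more to the rows of the modes outside $E$, obtaining $b_1,\ldots,b_\rho$, padded with zeros if necessary. Each $b_k$ is a bounded combination of rows from $E_l$, for every $l$. We may assume that all selections are constant along the sequence, that all coefficients converge, and that $b_k\to\beta_k$.

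**Step 2: boundedness.** Let $\pi$ be a product of rows from distinct modes of $E$, and let $g$ be a monomial in $\rho$ variables. We claim that $\Lambda(\pi\,g(b))$ is bounded. We use induction on the total number of factors.

Suppose there are at most $\rho-1$ factors. Assign to each factor of $g(b)$ its own set $E_l$, not used by $\pi$, and expand that factor in the rows from $E_l$. The result is a bounded combination of products of rows from distinct modes.

Otherwise, choose $\rho$ of the factors, say $f^1,\ldots,f^\rho$. Then
$$\prod_{r=1}^\rho\big(f^r-f^r_r\,\mathbf 1\big)=0,$$
since the $r$-th factor vanishes in position $r$. This expresses $f^1\cdots f^\rho$ as a bounded combination of its proper subproducts, and the induction hypothesis applies.

By a diagonal argument, the following limit therefore exists for every $g\in\mathbb R[X_1,\ldots,X_\rho]$:
$$\Phi(g)=\lim\sum_r\lambda_r\,g(b)_r\bigotimes_{n\in E}v_r^n.$$
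Since $\prod_r(b_k-(b_k)_r\mathbf 1)=0$, the linear map $\Phi$ vanishes on the ideal generated by the polynomials $\chi_k=\prod_r(X_k-(\beta_k)_r)$.

**Step 3: the range of $\Phi$ lies in the span of $\rho^{3\rho-3}$ blocks.** Expand $\bigotimes_{n\in E}v_r^n$ one mode at a time, with a counter $l$ that starts at $1$. At mode $n$, write $v_r^n=v_l^n+(v_r^n-v_l^n)$, and increase $l$ by one in the second branch. That branch vanishes when $l=r$. Hence only terms with $k\le\rho-1$ differences remain, at modes $n_1<\cdots<n_k$.

Expand these differences in the standard basis, multiply by $\lambda_rg(b)_r$, and sum over $r$. We obtain a combination of convergent blocks that do not depend on $g$. The coefficients are
$$\Lambda\Big(g(b)\prod_{l=1}^k\big(z^{n_l,i_l}-z_l^{n_l,i_l}\,\mathbf 1\big)\Big),$$
which are bounded by Step 2. Thus $\Phi(g)$ lies in the span of the limiting blocks. Their number is at most
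$$\sum_{k<\rho}\binom{|E|}{k}\rho^k\le(1+\rho|E|)^{\rho-1}\le\rho^{3\rho-3}.$$

**Step 4: constructing $F$.** For $n\notin E$, Step 1 gives $v_r^n=\sum_k(b_k)_r\,c_k^n$ with vectors $c_k^n\to\bar c_k^n$. Put
$$\mathcal P(X)=\bigotimes_{n\notin E}\Big(\sum_kX_k\bar c_k^n\Big),$$
an empty product being $1$. Extend $\Phi$ to tensor-valued polynomials by $\Phi(g\,\mathcal U)=\Phi(g)\otimes\mathcal U$. Passing to the limit coefficient by coefficient gives $\mathcal A=\Phi(\mathcal P)$.

Let $\mathcal P_t$ be the remainder of $\mathcal P$ modulo the monic polynomials $\prod_r(X_k-(\beta_k)_r-rt)$, for $k=1,\ldots,\rho$. Then $F(t)=\Phi(\mathcal P_t)$ is a polynomial in $t$. Also $F(0)=\mathcal A$, because $\Phi$ vanishes on the ideal of the $\chi_k$.

For small $t>0$, the roots of each of these polynomials are at mutual distance at least $t$. Together they define a grid of $\rho^\rho$ points $\xi$. Its Lagrange polynomials $\ell_\xi$ have coefficients $O(t^{-\rho(\rho-1)})$, and
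$$F(t)=\sum_\xi\Phi(\ell_\xi)\otimes\mathcal P(\xi).$$
Each $\mathcal P(\xi)$ is a block of norm $O(1)$. Expanding $\Phi(\ell_\xi)$ in a fixed basis chosen from the blocks of Step 3 completes the proof. ∎

### A.5. Proof of Theorem 3.4

For $\gamma>0$, define $y_1,\ldots,y_N>0$ by
$$s_i\,y_i^{\,i}=\gamma\,y_1\cdots y_{i-1}.\tag{2}$$
Then $y_1=\gamma/s_1$ and $y_{i+1}=y_i(s_i/s_{i+1})^{1/(i+1)}$. Consequently
$$y_1\le\cdots\le y_N=\gamma/G(s).$$

**Proof of (i).** Take $\gamma=2^{-N}/R$, and suppose that $y_N>1$. Write
$$\mathcal T_r=\|\mathcal T_r\|\bigotimes_n(x_{rn}e_0+z_{rn}e_1),\qquad x_{rn}^2+z_{rn}^2=1.$$
Put $r'=\min(r,N)$. Form a bipartite graph by joining block $r$ to mode $n$ when $|z_{rn}|\ge y_{r'}$. Blocks $r\ge N$ are isolated, so a maximum matching has at most $N-1$ edges.

By König's theorem, there is a vertex cover consisting of exactly one endpoint of each edge of this matching. Let $I$ be its blocks and $J$ its modes. Then $I\subseteq\{1,\ldots,N-1\}$, and each $i\in I$ is matched to a mode $n(i)\notin J$. Since $|I|+|J|<N$, some mode $n_0$ lies outside $J\cup n(I)$.

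Define $\mathcal U=\bigotimes_nu^n$ by
$$u^{n_0}=e_1,\qquad u^{n(i)}=e_0-\frac{x_{i,n(i)}}{z_{i,n(i)}}\,e_1\quad(i\in I),\qquad u^n=e_0\quad\text{otherwise}.$$
Then $\langle\mathcal U,\mathcal S_N\rangle=1$, and $\langle\mathcal U,\mathcal T_i\rangle=0$ for $i\in I$.

If $r\notin I$, every edge at $r$ ends in $J$. Hence $|z_{rn}|<y_{r'}$ at $n_0$ and at every $n(i)$. Using the monotonicity of $y$ and then (2),
$$|\langle\mathcal U,\mathcal T_r\rangle|\le s_{r'}y_{r'}\prod_{i=1}^{N-1}\Big(1+\frac{y_{r'}}{y_i}\Big)\le2^{N-1}s_{r'}y_{r'}\prod_{i<r'}\frac{y_{r'}}{y_i}=2^{N-1}\gamma.$$
Summing over $r$ gives $1\le2^{N-1}R\gamma=\frac12$, a contradiction. Thus $y_N\le1$, which means $G(s)\ge\gamma$.

**Proof of (ii).** Take $\gamma=1$, so that $y_1=y_2\le\cdots\le y_N\le1$. Put
$$\tau_i=2^{-i}/y_i\quad(i\ge2),\qquad\tau_1=-(\tau_2+\cdots+\tau_N).$$
Then $|\tau_i|\asymp1/y_i\ge1$, with constants depending only on $N$. Also $|\tau_i-\tau_l|\ge|\tau_i|/2$ whenever $i<l$.

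The divided difference of $\tau^k$ at these $N$ nodes is $0$ for $k<N-1$ and $1$ for $k=N-1$. For $k=N$ it is $\sum_i\tau_i=0$. The coefficient of $\tau^{N-1}$ in $(\tau e_0+e_1)^{\otimes N}$ is $\mathcal S_N$. Therefore
$$\mathcal S_N=\sum_{i=1}^N\frac{(\tau_ie_0+e_1)^{\otimes N}}{\prod_{l\ne i}(\tau_i-\tau_l)}.$$
Up to a constant depending on $N$, the norm of the $i$-th block is at most
$$\frac{|\tau_i|^N}{|\tau_i|^{N-i}\prod_{l<i}|\tau_l|}\asymp\frac{y_1\cdots y_{i-1}}{y_i^{\,i}}=s_i.\qquad∎$$

### A.6. Proof of Corollary 3.5

The first $n$ exponents in $G$ sum to $n/(n+1)$. Given an approximation, write its error as a sum of $2^N$ coordinate blocks of norm at most $\delta$. Theorem 3.4(i) gives $\max(M,\delta)^n\,\delta\ge c$, which is the lower bound.

For the upper bound, apply Theorem 3.4(ii) with $s_1=\cdots=s_n=\delta^{-1/n}$ and $s_{n+1}=\cdots=s_N=\delta$. Discard the last $N-n$ blocks, and rescale $\delta$ by a constant. ∎

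### A.7. Proof of Theorem 3.6

**Proof of (i).** Fix $K'$ with $\kappa(\mathcal A)<K'<K+1$. For $L\ge L_0$, Lemma 2.1 gives $C_L(\mathcal A,\Omega)\le C_L(\mathcal A)\le K'$. In a least-norm fit, every block after the $K$ largest therefore has norm at most
$$\big(K'/(K+1)\big)^{L/2}=:e^{-cL}.$$
Let $\mathcal V$ be the sum of the $K$ largest blocks, and put $\eta=Re^{-cL}$. Then $\|\mathcal W-\mathcal V\|\le\eta$, so the set
$$B(\mathcal V,\eta)=\{x:(\mathcal V_x-\mathcal A_x)^2-\eta^2>0\}$$
contains no observed index.

Now let $\mathcal V$ range over all sums of $K$ blocks, and $\eta$ over $\mathbb R$. Membership of a given $x$ is decided by the sign of one polynomial of degree at most $2N$ in $P=K\sum_nd_n+1$ parameters. Such a family of sets has VC dimension $V=O(P\log N)$ (Anthony and Bartlett, 1999, Theorem 8.3).

By the $\epsilon$-net theorem (Blumer et al., 1989), a sample of size $O(\epsilon^{-1}(V\log\frac2\epsilon+\log\frac2\delta))$ meets every member of measure greater than $\epsilon$, with probability at least $1-\delta$. On this event $\mu(B(\mathcal V,\eta))\le\epsilon$, and $|\mathcal W_x-\mathcal A_x|\le2\eta$ outside that set. Decreasing $c$ and increasing $L_0$ absorbs the factor $2$.

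**Proof of (ii).** We may assume $N$ is large. Choose $b$ with $N/2\le2^b<N$. Write an index as $x=(x',x'')$, where $x'\in\{0,1\}^b$, and group the observations by $x'$.

Each group has expected size at most $N/8$. By the Chernoff bound, its size exceeds $N/2$ with probability at most $(e/4)^{N/2}$. Given a size of at most $N/2$, its vectors $x''$ are linearly dependent over $\mathbb F_2$ with probability at most $2^{N/2-(N-b)}\le N2^{-N/2}$. So with probability $1-e^{-\Omega(N)}$, every group has at most $N/2$ members, and their vectors $x''$ are independent over $\mathbb F_2$, hence also over $\mathbb R$.

For the group with prefix $p$, choose $\alpha\in\mathbb R^{N-b}$ such that $\langle\alpha,x''\rangle=\log\mathcal A_x$ on the group. Since $N/2<N-b$, there is also a nonzero $\zeta\in\mathbb F_2^{N-b}$ orthogonal to all its vectors $x''$. The tensor
$$x\longmapsto\mathbf 1\{x'=p\}\,(-1)^{\langle\zeta,x''\rangle}\,e^{\langle\alpha,x''\rangle}$$
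is a block. It fits the group and is negative on half of the indices with prefix $p$. The sum of these $2^b<N$ blocks is the required completion. ∎
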